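\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{oss}{Observation}

\newcommand{\BB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{On the Estimation Error of the Minimal Adversarial Perturbation:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\IEEEtitleabstractindextext{%
\begin{abstract}
The robustness of a classifier at an input is measured by the distance $d$ of
that input from the classification boundary. A cheap substitute for $d$ is the
length $t$ of the straight path that reaches the boundary along the gradient.
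Brau, Rossolini, Biondi and Buttazzo showed that $d\le t\le 2\cos(\alpha)\,d$ in
a neighborhood of the boundary, whose radius is fixed by an angular condition and
a thickness condition.

This paper gives a short, self-contained proof of their theorem, with the same
constant and the same radius. The proof determines the sign of the classifier at
a single point, by joining that point to a closest boundary point of the input,
and uses only calculus on segments. If the radius is not prescribed, one
application of the mean value theorem suffices and gives every ratio larger than
one. The classifier only needs to be continuously differentiable.
\end{abstract}
\begin{IEEEkeywords}
Adversarial Robustness, Classification Boundary, Distance Estimation, Mean Value
Theorem
\end{IEEEkeywords}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{N}{eural} classifiers can be led to a wrong answer by very small
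changes of their input \cite{biggio,szegedy}. The size of the smallest such
change is the distance $d(x)$ of the input $x$ from the classification boundary,
and computing it is a non-convex problem in high dimension.

Brau et al.\ \cite{brau} replace that problem with a one-dimensional one: move
from $x$ along the gradient, and record the length $t(x)$ at which the boundary
is first met. Their main result, the Distance Estimation theorem
\cite[Thm.~2]{brau}, says that near the boundary $t(x)$ exists and exceeds $d(x)$
by a controlled factor $\rho$. Its proof uses the unique projection theorem for
compact manifolds, three lemmas, a corollary, and a computation in an appendix.

\textbf{This paper.}
To prove $t(x)\le\rho\,d(x)$, it is enough to know that the classifier has
changed sign at the point $y$ reached after a step of length $\rho\,d(x)$. The
idea is to approach $y$ \emph{from a closest boundary point $p$ of $x$}, instead
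of following the search ray. The classifier vanishes at $p$, so no magnitudes
have to be compared: its sign at $y$ is decided by the direction of $y-p$.

This idea yields three results.
\begin{itemize}
\item The estimate holds for every $\rho>1$ in some neighborhood of the boundary.
  The proof is the single computation~\eqref{eq:mvt}.
\item The estimate holds with the constant and the radius of
  \cite[Thm.~2]{brau}. The proof reduces to the two inner
  products~\eqref{eq:products}.
\item As a by-product, the radius has a lower bound in terms of the gradient and
  the Hessian, with a better coefficient than the one in \cite{brau}.
\end{itemize}

Section~\ref{sec:background} recalls the problem and the earlier arguments,
Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:conclusion}
concludes.

\section{Background and Related Works}
\label{sec:background}
This section fixes the notation and describes the arguments closest to ours.
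Results of \cite{brau} are numbered as in its arXiv version.

\subsection{The distance and the root problem}
A binary classifier is a function $f:\R^n\to\R$ whose sign gives the class. Its
boundary is $\BB=\{p:f(p)=0\}$. With $\|\cdot\|$ the Euclidean norm, put
\[
  d(x)=\min_{p\in\BB}\|x-p\|,\qquad \Omega_\sigma=\{x: d(x)<\sigma\}.
\]
Any minimizer $p$ is called a \emph{closest point} of $x$. We write $B(x,r)$ for
the open ball, and $N=\nabla f/\|\nabla f\|$ wherever $\nabla f\ne0$. The estimate
of $d(x)$ studied in \cite{brau} is
\begin{equation}
  t(x)=\min\{s\ge0:\ x-s\,\sgn(f(x))N(x)\in\BB\}.
  \tag{RP}
\end{equation}

\subsection{The known proof}
Theorem~2 of \cite{brau} states that $d\le t\le2\cos(\alpha)\,d$ on
$\Omega_\sigma$, where $|\alpha|<\pi/4$ and
$\sigma=\min\{\sigma_1(\alpha),\sigma_2(\cos2\alpha)\}$. The two radii are defined
in Section~\ref{sec:preliminaries}.

The proof given there first restricts to a neighborhood in which the closest point
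is unique, and finds the normal direction by Lagrange multipliers. It then
encloses a piece of $\BB$ in a slab, using a finite cover of $\BB$, and determines
the sign of $f$ on a face of the slab. Finally, it computes the intersection of
the search ray with that face, and checks that the intersection lies in the ball
where the enclosure is valid. We know of no other proof that reaches this radius.

\subsection{Estimates by linearization}
The linearized distance $|f(x)|/\|\nabla f(x)\|$ goes back to Sampson
\cite{sampson} and Taubin \cite{taubin}, and is the step length of DeepFool
\cite{deepfool}. Hein and Andriushchenko \cite{hein} bound $d$ from below by
integrating the gradient along a segment and applying H\"older's inequality.
Two-sided bounds were obtained by Moosavi-Dezfooli et al.\ \cite{cure} and Rydell
et al.\ \cite{rydell} for quadratic functions, and by Chakrabartty et al.\
\cite{chakrabartty} under Lipschitz conditions on the derivatives. In particular,
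\cite[Prop.~3.2]{rydell} tests the sign of $f$ at one point of the gradient ray,
placed at twice the linearized distance.

By comparing $d$ and $t$ separately with the linearized distance, one can show
that $t/d\to1$ at the boundary. This takes two estimates and control of the length
of the gradient, and it does not give the radius above. Indeed, replace $f$ with
$h\circ f$, where $h$ is smooth, $h(0)=0$ and $h'>0$. Then $d$, $t$, $\sigma_1$
and $\sigma_2$ do not change, while the linearized distance at a given
$x\notin\BB$ can take any positive value.

\subsection{This work}
From \cite{brau} we keep the two conditions that define the radius, which are part
of the statement. As in \cite{brau,rydell}, the root comes from a change of sign.
We also use the uniform continuity of $N$ and the classical fact that a shortest
segment to $\BB$ is normal to it. Both appear in \cite[Lemmas~1 and~2]{brau}, and
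both are proved again here in a few lines. Ratios close to one are not claimed as
a discovery: besides the route just described, they can be extracted from the
proof in \cite{brau} by choosing its two parameters independently.

The contribution is the argument along the segment from $p$ to $y$. It removes the
sign analysis on the face of the slab \cite[Cor.~1]{brau}, the intersection
formula, and the localization of the intersection \cite[App.~D]{brau}. Moreover,
Rolle's theorem replaces the finite cover, and no use is made of the manifold
structure of $\BB$, of unique projections, or of Lagrange multipliers. No result
of the cited papers is assumed in the proofs.

\section{Bounding the Distance with One Test Point}
\label{sec:theory}
This section proves the estimate for a binary classifier. An explicit radius and
the multi-class case are then derived; neither is needed for the main theorem.

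\subsection{Preliminaries}
\label{sec:preliminaries}
Three assumptions are in force throughout.

\begin{ass}
  $f\in C^1(\R^n)$.
\end{ass}
\begin{ass}
  $\BB$ is compact and not empty.
\end{ass}
\begin{ass}
  $\nabla f(p)\ne0$ for every $p\in\BB$.
\end{ass}

In \cite{brau}, $f$ is $C^\infty$, is positive outside a ball, and satisfies the
third assumption. These hypotheses imply ours, unless $\BB$ is empty and there is
nothing to prove.

The radius in the theorem is built from two quantities.
\begin{itemize}
\item \emph{Angular radius.} For $0<|\alpha|<\pi/2$, let $\sigma_1(\alpha)$ be the
  largest $\sigma\in[0,\infty]$ such that every $x\in\Omega_\sigma$ has
  $\nabla f(x)\ne0$ and a closest point $p$ with
  \begin{equation}
    N(x)^TN(p)>\cos\alpha.
    \label{eq:angular}
  \end{equation}
\item \emph{Thickness radius.} For $0<\beta<1$, let $\sigma_2(\beta)$ be the
  largest $\sigma\in[0,\infty]$ such that all $p,q\in\BB$ with $\|q-p\|<\sigma$
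  satisfy
  \begin{equation}
    |N(p)^T(q-p)|\le\beta\|q-p\|.
    \label{eq:thickness}
  \end{equation}
\end{itemize}
These are at least as large as the radii of the same name in \cite{brau}. Lemma~2
there asks for \eqref{eq:angular} with a unique closest point. Lemma~3 there asks
that $|N(p)^T(q-p)|<\beta r$ whenever $\|q-p\|<r<\sigma$, which gives
\eqref{eq:thickness} as $r$ decreases to $\|q-p\|$.

Near the boundary, the direction of the gradient is almost constant on small
balls. The only lemma records this, and deduces that both radii are positive.

\begin{lem}[Almost Constant Direction]
  \label{lem:direction}
  For each $\theta\in(0,\pi/2)$ there is $\eta(\theta)>0$ such that, for every
  $p\in\BB$, the field $N$ is defined on $B(p,\eta(\theta))$ and
  \begin{equation}
    N(z)^TN(z')>\cos\theta\qquad\forall z,z'\in B(p,\eta(\theta)).
    \label{eq:direction}
  \end{equation}
  Moreover, $\sigma_1(\pm\theta)\ge\eta(\theta)$ and
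  $\sigma_2(\sin\theta)\ge\eta(\theta)$.
\end{lem}
\begin{proof}
  The open set $\{\nabla f\ne0\}$ contains the compact set $\BB$, hence also the
  compact set $\{d\le\delta\}$ for some $\delta>0$. On the latter $N$ is uniformly
  continuous, which gives \eqref{eq:direction} and the bound on $\sigma_1$.

  Let $p,q\in\BB$ with $0<\|q-p\|<\eta(\theta)$. By Rolle's theorem, $q-p$ is
  orthogonal to $N(z)$ for some $z$ between $p$ and $q$. By \eqref{eq:direction},
  the component of $N(p)$ orthogonal to $N(z)$ has norm less than $\sin\theta$.
  Hence \eqref{eq:thickness} holds with $\beta=\sin\theta$.
\end{proof}

\subsection{Bounding the error}
The theorem has two cases, which use the same test point and are independent of
each other. The second is \cite[Thm.~2]{brau}; its proof is drawn in
Figure~\ref{fig:proof}.

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[scale=1.05]
    \fill[black!12] (0,0) -- (20:2) arc (20:160:2) -- cycle;
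    \draw[dotted] (0,0) circle (2);
    \draw[thick] (-2.6,0.676) parabola bend (0,0) (2.6,0.676);
    \node[right] at (2.6,0.676) {$\BB$};
    \draw[dashed] (0,-2) -- (0,0) node[midway,left] {$r$};
    \draw (0,-2) -- (1.12,1.079) node[pos=0.35,right] {$\rho r$};
    \draw[very thick] (0,0) -- (1.12,1.079) node[midway,above left] {$v$};
    \fill (0,-2) circle (1.5pt) node[below] {$x$};
    \fill (0,0) circle (1.5pt) node[below left] {$p$};
    \fill (1.12,1.079) circle (1.5pt) node[above] {$y$};
    \node at (-0.6,1.3) {$f>0$};
    \node at (-1.1,-0.7) {$f<0$};
  \end{tikzpicture}
  \caption{The angular condition puts the segment from $p$ to $y$ in the shaded
  sector, of half-angle $2|\alpha|$. The thickness condition keeps the boundary
  out of the interior of that sector.}
  \label{fig:proof}
\end{figure}

\begin{thm}[Distance Estimation]
  \label{thm:main}
  Suppose that either
  \begin{enumerate}[label=(\roman*)]
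    \item $\rho>1$ and $\sigma=\eta(\theta)/(1+\rho)$, where
      $\theta=\arccos(1/\rho)$; or
    \item $\rho=2\cos\alpha$ and
      $\sigma=\min\{\sigma_1(\alpha),\sigma_2(\cos2\alpha)\}$, where
      $0<|\alpha|<\pi/4$.
  \end{enumerate}
  Then $\sigma>0$ and, for every $x\in\Omega_\sigma$, the root $t(x)$ exists and
  \begin{equation}
    d(x)\le t(x)\le\rho\,d(x).
    \label{eq:main}
  \end{equation}
  The second inequality is strict if $x\notin\BB$.
\end{thm}
\begin{proof}
  Lemma~\ref{lem:direction} gives $\sigma>0$. On $\BB$ we have $d=t=0$. Replacing
  $f$ with $-f$ changes neither the hypotheses nor the conclusion, so let
  $f(x)<0$. Put $r=d(x)$ and let $p$ be a closest point of $x$, chosen in
  case~(ii) to satisfy \eqref{eq:angular}. In both cases $N(x)$ is defined. Set
  \[
    y=x+\rho rN(x),\qquad v=y-p.
  \]
  \emph{It suffices to show that $f(y)>0$.} Then $f$ has a first zero between $x$
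  and $y$, so $t(x)<\rho r$, and $t(x)\ge r$ because that zero lies in $\BB$.

  \smallskip
  \emph{Case (i).} Since $\|v\|\le(1+\rho)r<\eta(\theta)$, both $x$ and $y$ lie in
  $B(p,\eta(\theta))$. As $f(p)=0$, the mean value theorem gives a point $z$
  between $p$ and $y$ with
  \begin{equation}
    \begin{aligned}
      f(y)&=\nabla f(z)^T\big(\rho rN(x)+(x-p)\big)\\
          &\ge r\,\|\nabla f(z)\|\,\big(\rho\,N(z)^TN(x)-1\big)>0,
    \end{aligned}
    \label{eq:mvt}
  \end{equation}
  by the Cauchy--Schwarz inequality and \eqref{eq:direction}.

  \smallskip
  \emph{Case (ii).} The ball $B(x,r)$ contains no zero of $f$, so $f\le0=f(p)$ on
  its closure. The derivative of $f$ at $p$ towards the point $x+rN(p)$ of that
  closure is therefore at most zero, that is, $N(p)^T(p-x)\ge r$. Since
  $\|p-x\|=r$, this forces $p-x=rN(p)$. Hence $v=r(\rho N(x)-N(p))$ and, with
  $c=N(x)^TN(p)$,
  \begin{equation}
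    \begin{aligned}
      \|v\|^2&=r^2\big(1-\rho(2c-\rho)\big),\\
      N(p)^Tv&=r(\rho c-1).
    \end{aligned}
    \label{eq:products}
  \end{equation}
  Let $\beta=\cos2\alpha=\rho^2/2-1$. By \eqref{eq:angular} we have $c>\rho/2$, so
  \[
    \|v\|<r<\sigma_2(\beta),\qquad N(p)^Tv>\beta r>\beta\|v\|.
  \]
  No point $q=p+sv$ with $0<s\le1$ can then lie in $\BB$, since it would violate
  \eqref{eq:thickness}. Thus $s\mapsto f(p+sv)$ has constant sign on $(0,1]$. At
  $s=0$ this function vanishes and has derivative $\nabla f(p)^Tv>0$, so the sign
  is positive. In particular, $f(y)>0$.
\end{proof}

\begin{oss}[The angle $\alpha=0$]
  The statement in \cite{brau} formally includes $\alpha=0$. Its radius is not
  defined there, because \eqref{eq:angular} cannot hold and $\beta=1$ is out of
  range. The corresponding inequality, with a positive radius, is case~(i) with
  $\rho=2$.
\end{oss}

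\subsection{An explicit lower bound of $\sigma$}
If $f$ has second derivatives, they limit the speed at which $N$ turns, and
\eqref{eq:mvt} becomes quantitative. The coefficient $1/\kappa$ below is the one
used in \cite[Sec.~4.3]{brau}.

\begin{cor}[Explicit Radius]
  \label{cor:radius}
  Let $f\in C^2(\R^n)$, let $\delta>0$ be such that $\nabla f\ne0$ on
  $\overline{\Omega}_\delta$, and put
  \[
    \kappa=\frac{\sup_{\Omega_\delta}\|\nabla^2f\|}
                {\inf_{\Omega_\delta}\|\nabla f\|},
  \]
  with the operator norm in the numerator. For $1<\rho\le\sqrt2$,
  Inequality~\eqref{eq:main} holds on $\Omega_\sigma$ with
  \[
    \sigma=\min\left\{\delta,\ \frac{\arccos(1/\rho)}{\rho\,\kappa}\right\},
  \]
  where the second term is $+\infty$ if $\kappa=0$.
\end{cor}
\begin{proof}
  The Jacobian of $N$ is $(I-NN^T)\nabla^2f/\|\nabla f\|$, of norm at most
  $\kappa$ in $\Omega_\delta$. Along a segment of length $\ell$ in
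  $\Omega_\delta$, the unit vector $N$ thus turns by an angle of at most
  $\kappa\ell$.

  Take $x,r,p,y,v,c$ as in the previous proof, and let
  $\theta=\arccos(1/\rho)\le\pi/4$. The closed ball $K$ of center $p$ and radius
  $r$ lies in $\Omega_\delta$ and contains $x$. From $\kappa r<\pi/4$ we get
  $c>1/\sqrt2\ge\rho/2$. The identities \eqref{eq:products} hold for every $\rho$
  and every closest point, so $y\in K$. Each $z$ between $p$ and $y$ therefore
  lies in $K$, and satisfies $\|z-x\|\le\rho r$ because $p$ and $y$ do. The angle
  between $N(z)$ and $N(x)$ is then at most $\kappa\rho r<\theta$, and
  \eqref{eq:mvt} gives $f(y)>0$.
\end{proof}

For $\rho=\sqrt2$, and hence for every larger $\rho$, the radius is at least
$\min\{\delta,0.555/\kappa\}$. The lower bound in \cite[Sec.~4.3]{brau}, which is
also derived inside $\Omega_\delta$, is at most $(1-\cos\alpha)/(2\kappa)$, and so
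at most $0.147/\kappa$.

\subsection{Multi-class classifiers}
The closest boundary strategy of \cite{brau} inherits the estimate as in
\cite[Sec.~4.4]{brau}. Let $x$ have class $l$ for a classifier with components
$f_1,\dots,f_C$, and suppose that each $f_l-f_j$, $j\ne l$, satisfies the three
assumptions. Let $d_j$ and $t_j$ be its distance and its root at $x$, with
$t_j=+\infty$ if there is no root. Fix $\rho$, and let $\sigma$ be the least of
the radii that Theorem~\ref{thm:main} gives for these functions. If
$d_k=\min_jd_j<\sigma$, then
\[
  \min_{j\ne l}d_j\le\min_{j\ne l}t_j\le t_k\le\rho\min_{j\ne l}d_j .
\]

\section{Conclusions}
\label{sec:conclusion}
The Distance Estimation theorem of Brau et al.\ follows from the behavior of the
classifier on one segment, which joins a closest boundary point to the farthest
point of the search ray that the estimate allows. On that segment, the mean value
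theorem gives every ratio $\rho>1$ near the boundary, and two inner products give
the ratio $2\cos\alpha$ on the whole neighborhood of the original statement.

Two limitations of the original result remain. The radius depends on the behavior
of $f$ along the entire boundary, so it is hard to evaluate for a given network.
Also, continuous differentiability excludes ReLU networks, unless they are
smoothed.

\end{document}
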